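\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ent}{\mathsf{H}}

\title{The Cauchy Law Is the Threshold for an Entropy--Energy Inequality in Isotropic Stable Location Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of one observation from another in a symmetric stable location model on $\R^d$ under Kullback--Leibler loss. Takanashi and McAlinn state that the Bayes regret $\cR$ of the uniform-prior predictive density equals the Dirichlet energy $\cD$ of the square root of the marginal density. This equality is false, and we determine how much of it can be kept. For every symmetric stable density of index $\alpha>1$ and every proper prior, $\cR\ge(2-2^{2-\alpha})\cD$. For the isotropic Cauchy law, a velocity-averaging argument gives $\cR\ge\cD/\{17(d+1)\}$. For isotropic laws with $\alpha<1$ no positive constant works: the least regret at energy at least $\delta$ has exact order $\delta/\log(1/\delta)$ as $\delta\downarrow0$. A linear bound in the opposite direction fails for every isotropic stable law, including the Gaussian: the largest regret at energy at most $\delta$ is $\delta^{\min(1,2^{1-\alpha})+o(1)}$, and is at least of order $\delta\log(1/\delta)$. For isotropic laws with $\alpha\ge1$ and $d>\alpha$, the lower bounds yield a risk improvement of James--Stein form.
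\end{abstract}

\noindent\textbf{Keywords:} Predictive density estimation, Kullback--Leibler regret, Dirichlet forms, Stable laws, Entropy production, Velocity averaging.

\section{Introduction}

Much of the decision theory of the normal mean rests on a formula of \citet{Brown71}, which expresses the Bayes risk difference between the invariant estimator and a Bayes estimator through the Dirichlet integral of the square root of the marginal density. \citet{BGX08} obtained a version for predictive densities under Kullback--Leibler (KL) loss. Formulas of this kind are useful because they turn every functional inequality for the energy into a statement about risk. It is natural to ask for one when the noise has jumps and heavy tails.

\citet{TM26} propose such a formula for infinitely divisible (ID) location models. The uniform-prior predictive density is the time-one kernel of a symmetric L\'evy process, with Dirichlet form $\cE$. Their Theorem~1 states that its Bayes regret $\cR(\pi)$ under a prior $\pi$ equals the energy $\cD(\pi)=\cE(\sqrt{M^\pi},\sqrt{M^\pi})$, where $M^\pi$ is the marginal density. The equality already fails for a normal prior in the normal model (Section~\ref{sec:gauss}). Most uses of it, however, need only an inequality with a constant that does not depend on the prior. We ask which such inequalities are true.

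Our first result is an exact identity for symmetric stable laws of index $\alpha$ and priors with a logarithmic moment. The regret is an integral of entropy production from time $2^{1-\alpha}$ to time $1$, plus the mutual information between the sum and the difference of the two observations. For $\alpha>1$ this gives $\cR\ge(2-2^{2-\alpha})\cD$ for all proper priors, in every dimension and for every nondegenerate symmetric spectral measure.

Our main result is that, among isotropic stable laws, an inequality $\cR\ge c\,\cD$ with $c>0$ holds \emph{if and only if $\alpha\ge1$}. At the Cauchy law the integral in the identity vanishes, and the inequality holds for a different reason. Every convex combination of the two observations then has the same law. Averaging along the segment that joins them gains half a derivative, which is exactly the order of the Cauchy Dirichlet form. Below the Cauchy law the inequality fails by exactly one logarithm, and we prove matching bounds.

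We also show that $\cR\le C\,\cD$ fails for every isotropic stable law. Its replacement is $\cR\le C_\gamma\cD^\gamma$ for every $0<\gamma<\min(1,2^{1-\alpha})$, and this critical exponent is optimal. Finally, for isotropic laws with $\alpha\ge1$ and $d>\alpha$, the lower bounds convert Hardy's inequality into a pointwise risk improvement over the uniform-prior predictive density.

\textit{Related work.} The closest work is \citet{TM26} and its predecessor \citet{TM23}; we take the question from them and do not use their identity. For normal models, risk differences were expressed through marginals at two noise levels by \citet{Komaki01}, \citet{GLX06} and \citet{BGX08}. \citet{LK26} do the same in Gamma models and read the Bayes risk difference as an entropy gain. These arguments use a sufficient statistic for the pair of observations. Theorem~\ref{thm:id} follows their idea, but the average is no longer sufficient, and an extra term appears. \citet{Eaton92} bounds Bayes risk differences from above by the one-step energy of the square root of the \emph{prior}, in quadratically regular problems. We know of no earlier valid comparison with the continuous-time energy of the marginal for a non-Gaussian stable law.

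Several of our tools are classical. Lemma~\ref{lem:basic} is the reversibility bound familiar from \citet{DV75}. The entropy production formula and the inequality $\cE(u,\log u)\ge4\cE(\sqrt u,\sqrt u)$ are standard for symmetric semigroups \citep[see][]{DSC96}. The gain of half a derivative is the velocity averaging of \citet{GLPS88}; we prove the Hellinger form that we need. Oscillating priors and frequency cutoffs are usual devices in deconvolution \citep{Fan91}.

\section{Main Results}

Section~\ref{sec:setup} defines the regret and the energy. Section~\ref{sec:lower} gives the identity and the lower bounds, and Section~\ref{sec:opt} shows how far the two quantities can be from each other. Sections~\ref{sec:gauss} and~\ref{sec:hardy} treat the Gaussian case and the consequence for risk functions. All proofs are in the Appendix.

\subsection{Bayes risk difference and Dirichlet form}\label{sec:setup}

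Let $X=\theta+\varepsilon$ and $Y=\theta+\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent with a symmetric law $\mathrm{ID}(A,\nu,0)$ on $\R^d$. Their characteristic function is $e^{-\psi}$, where
\[
\psi(\xi)=\tfrac12\,\xi\cdot A\xi+\int(1-\cos\xi\cdot y)\,\nu(dy).
\]
In every model considered below, $\psi$ grows at least like a positive power of $|\xi|$ and $\E\log(1+|\varepsilon|)<\infty$. Hence $e^{-t\psi}$ is the Fourier transform of a smooth bounded density $p_t$ with finite entropy. Put $f=p_1$ and $g=p_2$. The law is \emph{symmetric $\alpha$-stable}, $0<\alpha\le2$, if $\psi(s\xi)=s^\alpha\psi(\xi)$ for $s>0$, and \emph{isotropic $\alpha$-stable} if $\psi(\xi)=|\xi|^\alpha$.

A predictive density $q(y|x)$ has risk $R_{\KL}(\theta,q)=\E_\theta\log\{f(Y-\theta)/q(Y|X)\}$. The benchmark is the uniform-prior rule $\hat p^{\pi_U}(y|x)=g(y-x)$. Its risk is a finite constant $R_U$, equal to $(d/\alpha)\log2$ in stable models. From now on a \emph{prior} is a probability measure. For a prior $\pi$, with marginal $M^\pi=f*\pi$ and Bayes predictive density $\hat p^\pi$, the regret is
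\[
\cR(\pi)=\int\{R_U-R_{\KL}(\theta,\hat p^\pi)\}\,\pi(d\theta)
=\int\KL\bigl(\hat p^\pi(\cdot|x)\,\big\|\,\hat p^{\pi_U}(\cdot|x)\bigr)M^\pi(x)\,dx .
\]
The L\'evy process with time-one kernel $\hat p^{\pi_U}$ has exponent $2\psi$ and Dirichlet form
\begin{equation}\label{eq:form}
\cE(u,v)=\int\nabla u\cdot A\nabla v\,dx+\iint\{u(x+y)-u(x)\}\{v(x+y)-v(x)\}\,\nu(dy)\,dx .
\end{equation}
Write $h=\sqrt{M^\pi}$, and let $\mu$ be the probability measure with density proportional to $|\hat h|^2$, so that $\int h(x)h(x+y)\,dx=\int e^{i\xi\cdot y}\mu(d\xi)$. The energy is
\[
\cD(\pi)=\cE(h,h)=\int2\psi\,d\mu .
\]
We denote differential entropy by $\Ent$ and mutual information by $I$.

\begin{lemma}\label{lem:basic}
For every prior $\pi$,
\begin{equation}\label{eq:basic}
\cR(\pi)=I(X;Y-X)\ \ge\ \int(1-e^{-2\psi})\,d\mu .
\end{equation}
\end{lemma}

The regret therefore always controls the low-frequency part of the energy. The multiplier in \eqref{eq:basic} is bounded, so the lemma does not control the high-frequency part.

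\subsection{An exact identity and lower bounds}\label{sec:lower}

For a bounded density $u$ of finite energy, define $\cE(u,\log u)$ as the limit of $\cE(u,\log(1+u/\kappa))$ as $\kappa\downarrow0$. By \eqref{eq:form}, this is an increasing limit.

\begin{theorem}\label{thm:id}
Let $f$ be a symmetric $\alpha$-stable density, let $\int\log(1+|\theta|)\,\pi(d\theta)<\infty$, and put $M_t=p_t*\pi$. Then
\begin{equation}\label{eq:id}
\cR(\pi)=\frac12\int_{2^{1-\alpha}}^{1}\cE(M_t,\log M_t)\,dt+I(X+Y;\,Y-X).
\end{equation}
\end{theorem}

The integral is oriented. It is positive for $\alpha>1$, zero for $\alpha=1$ and negative for $\alpha<1$. Part (i) of the next theorem comes from this term. Part (ii) has to come from the mutual information alone.

\begin{theorem}\label{thm:lower}
\emph{(i)} Let $f$ be a symmetric ID density. Suppose that, for some $a\in[\frac12,1)$,
\begin{equation}\label{eq:scal}
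2\nu(2B)\le a\,\nu(B)\qquad\text{for all Borel sets }B .
\end{equation}
Then $\cR(\pi)\ge2(1-a)\cD(\pi)$ for every prior. In particular, for every symmetric $\alpha$-stable density with $1<\alpha\le2$,
\[
\cR(\pi)\ge(2-2^{2-\alpha})\,\cD(\pi).
\]
\emph{(ii)} For the isotropic Cauchy law on $\R^d$ and every prior,
\[
\cR(\pi)\ge\frac{\cD(\pi)}{17(d+1)} .
\]
\end{theorem}

Condition \eqref{eq:scal} is preserved under convolution, and under multiplication of $\nu$ by a bounded, nonnegative, nonincreasing function of $|y|$. Part (i) thus covers radially tempered and truncated symmetric stable laws of index above one, with or without a Gaussian component.

\subsection{Optimality in isotropic stable models}\label{sec:opt}

To describe the possible discrepancy, define the envelopes
\[
\cR_-(\delta)=\inf\{\cR(\pi):\cD(\pi)\ge\delta\},\qquad
\cR_+(\delta)=\sup\{\cR(\pi):\cD(\pi)\le\delta\}.
\]
Constants in this subsection may depend on $d$ and $\alpha$.

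\begin{theorem}\label{thm:env}
For the isotropic $\alpha$-stable law on $\R^d$, as $\delta\downarrow0$,
\[
\cR_-(\delta)\asymp
\begin{cases}
\delta/\log(1/\delta),&0<\alpha<1,\\
\delta,&1\le\alpha\le2 .
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Consider the isotropic $\alpha$-stable law on $\R^d$, $0<\alpha\le2$, and put $b=\min(1,2^{1-\alpha})$. For each $\gamma\in(0,b)$ there is a constant $C_\gamma$ such that $\cR(\pi)\le C_\gamma\cD(\pi)^\gamma$ for every prior. Conversely, for some $c>0$ and all small $\delta$,
\[
\cR_+(\delta)\ge
\begin{cases}
c\,\delta\log(1/\delta),&0<\alpha\le1,\\
c\,\{\delta/\log(1/\delta)\}^{b},&1<\alpha\le2 .
\end{cases}
\]
In particular, $\cR_+(\delta)=\delta^{b+o(1)}$.
\end{theorem}

Theorems~\ref{thm:lower}--\ref{thm:upper} immediately give the threshold.

\begin{corollary}\label{cor:iff}
For the isotropic $\alpha$-stable law in any dimension, $\inf_\pi\cR(\pi)/\cD(\pi)>0$ if and only if $\alpha\ge1$. For every $\alpha\in(0,2]$, $\sup_\pi\cR(\pi)/\cD(\pi)=\infty$.
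\end{corollary}

We do not determine the best constant in Theorem~\ref{thm:lower} for $1\le\alpha<2$, whether the Cauchy constant must depend on $d$, or the exact form of the factor $\delta^{o(1)}$ in $\cR_+$.

\subsection{Reduction to the Gaussian case}\label{sec:gauss}

For normal noise, $X+Y$ and $Y-X$ are independent, and $\cE(u,\log u)=4\cE(\sqrt u,\sqrt u)$. Equation \eqref{eq:id} becomes
\[
\cR(\pi)=2\int_{1/2}^1\cE\bigl(\sqrt{M_t},\sqrt{M_t}\bigr)\,dt ,
\]
which is the formula of \citet{BGX08} for equal variances. The regret is thus the average of the energy over $[\frac12,1]$, whereas $\cD(\pi)$ is its value at the right endpoint. For standard normal noise and $\pi=\mathcal N_d(0,\tau I)$,
\[
\cR(\pi)=\frac d2\log\frac{\tau+1}{\tau+1/2},\qquad \cD(\pi)=\frac{d}{4(\tau+1)} .
\]
The ratio tends to $2\log2$ as $\tau\downarrow0$ and to $1$ as $\tau\to\infty$. So the constant in Theorem~\ref{thm:lower}(i) is optimal at $\alpha=2$, and Theorem~1 of \citet{TM26} fails under any normalization of $\cE$. Their argument integrates a derivative at time zero over $[0,1]$ as though it were constant.

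\subsection{Pointwise risk improvement}\label{sec:hardy}

A bound on the regret that holds for all priors can be realized by a single predictive density. Put $c_{\alpha,d}=2-2^{2-\alpha}$ for $\alpha>1$, and $c_{1,d}=1/\{17(d+1)\}$.

\begin{corollary}\label{cor:hardy}
Consider the isotropic $\alpha$-stable law with $1\le\alpha\le2$. Let $V\ge0$ satisfy $\int Vu^2\,dx\le\cE(u,u)$ for all $u\in L^2$ of finite energy. Then some predictive density $q$ satisfies
\[
R_{\KL}(\theta,q)\le R_U-c_{\alpha,d}\,\E_\theta V(X)\qquad\text{for all }\theta .
\]
In particular, if $d>\alpha$, some $q$ satisfies
\[
R_{\KL}(\theta,q)\le\frac d\alpha\log2-c_{\alpha,d}\,2^{\alpha+1}\,
\frac{\Gamma(\frac{d+\alpha}4)^2}{\Gamma(\frac{d-\alpha}4)^2}\;\E_\theta|X|^{-\alpha}\qquad\text{for all }\theta .
\]
\end{corollary}

At $\alpha=2$ the gain is $\frac12(d-2)^2\E_\theta|X|^{-2}$, which has the familiar James--Stein form. The proof gives the existence of $q$ but no formula for it.

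\newpage
\appendix
\centerline{\textbf{\Large Appendix}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
When the prior is fixed, we write $M$, $\cR$ and $\cD$ for $M^\pi$, $\cR(\pi)$ and $\cD(\pi)$. Put $Z=Y-X$ and $\bar X=X+Z/2$. Let $P$ be the joint density of $(X,Z)$, and let $Q(x,z)=M(x)g(z)$. The Hellinger distance is $d_H(u,v)=\|\sqrt u-\sqrt v\|_2$. Its square is jointly convex and is at most $\KL(u\|v)$.

\section{Proof of Lemma~\ref{lem:basic} and Theorem~\ref{thm:id}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The variable $Z$ has density $g$, and $P(x,z)=M(x)\hat p^\pi(x+z|x)$. Hence $\cR=\KL(P\|Q)=I(X;Z)$, and this is at most $R_U<\infty$.

The joint density $\tilde P$ of $(X,Y)$ is symmetric and $g$ is even. So the integral $\cR=\iint\tilde P\log[\tilde P/\{M(x)g(y-x)\}]$ is unchanged when $M(x)$ is replaced by $M(y)$. Average the two expressions and use $\log t\ge1-1/t$:
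\[
\cR=\iint\tilde P\log\frac{\tilde P}{h(x)h(y)g(y-x)}\ge1-\iint h(x)h(y)g(y-x)\,dx\,dy=\int(1-e^{-2\psi})\,d\mu .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flow}
\emph{(a)} For a density $u$ and a probability measure $k$, $\cE(\sqrt{k*u},\sqrt{k*u})\le\cE(\sqrt u,\sqrt u)$.

\emph{(b)} If $\pi$ has a logarithmic moment, $M_t=p_t*\pi$ and $0<t_0<t_1$, then
\[
\Ent(M_{t_1})-\Ent(M_{t_0})=\frac12\int_{t_0}^{t_1}\cE(M_t,\log M_t)\,dt\ \ge\ 2(t_1-t_0)\,\cE\bigl(\sqrt{M_{t_1}},\sqrt{M_{t_1}}\bigr).
\]
\end{lemma}

\begin{proof}
(a) By Plancherel's theorem and monotone convergence,
\[
\cE(v,v)=\lim_{t\downarrow0}\frac1t\int p_t(y)\,\|v-v(\cdot+y)\|_2^2\,dy .
\]
Convolution with $k$ does not increase $d_H(u,u(\cdot+y))$.

(b) Each $M_t$ is bounded and has a logarithmic moment, so its entropy is finite. The map $t\mapsto M_t$ is $C^1$ from $(0,\infty)$ into $L^2$, and $\langle\partial_tM_t,v\rangle=-\frac12\cE(M_t,v)$ for $v$ of finite energy. Put $\Phi_\kappa(u)=\int_0^u\{1+\log(s+\kappa)\}\,ds$. Up to an additive constant, $\Phi_\kappa'(u)$ is the Lipschitz function $\log(1+u/\kappa)$. Since $\int M_t=1$, the chain rule gives
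\[
\int\Phi_\kappa(M_{t_0})\,dx-\int\Phi_\kappa(M_{t_1})\,dx=\frac12\int_{t_0}^{t_1}\cE\bigl(M_t,\log(1+M_t/\kappa)\bigr)\,dt .
\]
As $\kappa\downarrow0$, $\Phi_\kappa(u)$ decreases to $u\log u$. Monotone convergence on each side proves the equality.

By \eqref{eq:form} and the inequality $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$, we have $\cE(u,\log(1+u/\kappa))\ge4\cE(v_\kappa,v_\kappa)$, where $v_\kappa=\sqrt{u+\kappa}-\sqrt\kappa$. Since $v_\kappa\to\sqrt u$ in $L^2$ and the energy is lower semicontinuous, $\cE(u,\log u)\ge4\cE(\sqrt u,\sqrt u)$. Apply this to $u=M_t$ and use (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
All the densities involved are bounded and have logarithmic moments, so their entropies are finite. The map $(X,Z)\mapsto(\bar X,Z)$ preserves volume. Therefore
\begin{equation}\label{eq:shear}
\cR=\Ent(X)+\Ent(Z)-\Ent(\bar X,Z)=\Ent(X)-\Ent(\bar X)+I(\bar X;Z).
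\end{equation}
This step does not use stability. The noise $\bar X-\theta=(\varepsilon+\varepsilon')/2$ has exponent $2\psi(\xi/2)$, which in the stable case is $2^{1-\alpha}\psi(\xi)$. So $\bar X$ has density $M_{2^{1-\alpha}}$, and Lemma~\ref{lem:flow}(b) gives \eqref{eq:id}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Part (i)}

The noise $(\varepsilon+\varepsilon')/2$ has triplet $(A/2,\,2\nu(2\,\cdot),\,0)$. By \eqref{eq:scal} and $a\ge\frac12$, adding a suitable independent ID variable to it produces the law $p_a$. In particular $2\psi(\xi/2)\le a\psi(\xi)$. Since $f$ is a density, $\psi$ is positive away from the origin, so iteration gives $\psi(\xi)\ge c|\xi|$ for $|\xi|\ge1$. Also $\nu(|y|>2^k)\le(a/2)^k\nu(|y|>1)$, so $\varepsilon$ has a finite mean. The standing assumptions of Section~\ref{sec:setup} therefore hold.

Suppose first that $\pi$ has compact support. Adding independent noise does not decrease entropy, so $\Ent(\bar X)\le\Ent(M_a)$. By \eqref{eq:shear} and Lemma~\ref{lem:flow}(b),
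\[
\cR\ge\Ent(M_1)-\Ent(M_a)\ge2(1-a)\cD .
\]
For general $\pi$, let $J_n=\mathbf 1\{|\theta|\le n\}$, let $\eta_n\to0$ be its Shannon entropy, and let $\pi_n$ be the law of $\theta$ given $J_n=1$. Then
\[
\cR(\pi)\ge I(X;Z\mid J_n)-\eta_n\ge\Pr(J_n=1)\,\cR(\pi_n)-\eta_n .
\]
Since $\sqrt{M^{\pi_n}}\to\sqrt{M^\pi}$ in $L^2$, we have $\liminf\cD(\pi_n)\ge\cD(\pi)$, and the bound follows. A symmetric $\alpha$-stable law satisfies \eqref{eq:scal} with $a=2^{1-\alpha}$. \qed

\subsection{Part (ii)}

We construct a bounded statistic whose means under $P$ and $Q$ differ by about the energy, and whose second moment is no larger than that.

\medskip
\noindent\emph{1. A bounded test function.}
Put $n=d+1$, so that $f\propto(1+|x|^2)^{-n/2}$. Then
\[
\frac{|\nabla f|}{f}=\frac{n|x|}{1+|x|^2}\le\frac n2,\qquad
\frac{|\Delta f|}{f}=\left|\frac{n(n+2)|x|^2}{(1+|x|^2)^2}-\frac{nd}{1+|x|^2}\right|\le n^2 .
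\]
The mixture $M$ satisfies the same bounds. From
\begin{equation}\label{eq:laph}
\frac{\Delta h}{h}=\frac{\Delta M}{2M}-\frac{|\nabla M|^2}{4M^2}
\end{equation}
we get $|\Delta h|\le n^2h$. Gronwall's inequality then gives $e^{t\Delta}h\le e^{n^2t}h$.

Define $u$ by $\hat u=\sigma\hat h$, where $\sigma(\xi)=|\xi|^2(|\xi|^2+2n^2)^{-1/2}\le|\xi|$. Equivalently,
\[
u=\frac1{\Gamma(1/2)}\int_0^\infty t^{-1/2}e^{-2n^2t}\,e^{t\Delta}(-\Delta h)\,dt ,
\]
which shows that $|u|\le nh$. Set
\[
\varphi=u/h,\qquad T(x,z)=\int_0^1\varphi(x+\lambda z)\,d\lambda,\qquad D_1=\int hu\,dx=\int\sigma\,d\mu<\infty .
\]
Then $|\varphi|\le n$ and $|T|\le n$.

\medskip
\noindent\emph{2. The two means.}
Under $P$, the variable $X+\lambda Z=\theta+(1-\lambda)\varepsilon+\lambda\varepsilon'$ has density $M$ for every $\lambda\in[0,1]$. Hence
\begin{equation}\label{eq:meanP}
\E_PT=\int M\varphi\,dx=D_1 .
\end{equation}
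Let $\|\cdot\|_g$ be the norm of $L^2(dx\,g(z)dz)$, and put $r_\lambda(x,z)=h(x)-h(x+\lambda z)$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:rl}
\|r_\lambda\|_g^2=2\int(1-e^{-2\lambda|\xi|})\,d\mu\le2\cR .
\end{equation}
With $w=x+\lambda z$, we have $h(x)^2\varphi(w)=r_\lambda^2\varphi(w)+2h(x)u(w)-h(w)u(w)$. Integrating against $dx\,g(z)dz\,d\lambda$ gives
\begin{equation}\label{eq:meanQ}
\E_QT\le2n\cR+\int\frac{\sigma(\xi)}{|\xi|}(1-e^{-2|\xi|})\,d\mu-D_1\le(2n+1)\cR-D_1 .
\end{equation}

\medskip
\noindent\emph{3. The second moment.}
Put $U(x,z)=\int_0^1u(x+\lambda z)\,d\lambda$. By Plancherel's theorem in $x$,
\[
\|U\|_g^2=\int\sigma(\xi)^2\int_0^1\!\!\int_0^1e^{-2|\lambda-\lambda'||\xi|}\,d\lambda\,d\lambda'\,\mu(d\xi)
\le\int\frac{\sigma(\xi)^2}{|\xi|}\,d\mu\le D_1 .
\]
The factor $1/|\xi|$ is the gain from averaging. Since $h(x)T=U+\int_0^1r_\lambda\,\varphi(x+\lambda z)\,d\lambda$, \eqref{eq:rl} gives
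\[
(\E_QT^2)^{1/2}\le\sqrt{D_1}+n\sqrt{2\cR}.
\]

\medskip
\noindent\emph{4. Conclusion.}
Write $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ and recall that $d_H(P,Q)^2\le\cR$. Then
\[
\E_PT-\E_QT\le n\cR+2\sqrt{\cR}\,\bigl(\sqrt{D_1}+n\sqrt{2\cR}\bigr)\le D_1+\{(1+2\sqrt2)n+1\}\cR .
\]
With \eqref{eq:meanP} and \eqref{eq:meanQ}, this yields $D_1\le\{(3+2\sqrt2)n+2\}\cR$. The remaining part of the energy is controlled by Lemma~\ref{lem:basic}, because
\[
|\xi|-\sigma(\xi)\le\frac{\sqrt2\,n|\xi|}{|\xi|+\sqrt2\,n}\le\sqrt2\,n\,(1-e^{-2|\xi|}).
\]
Hence $\cD=2\int|\xi|\,d\mu\le2\{(3+3\sqrt2)n+2\}\cR\le17n\cR$, where the last step uses $n\ge2$. \qed

\section{Estimates for isotropic stable laws}\label{app:est}

From here on $\psi(\xi)=|\xi|^\alpha$, $\phi=e^{-\psi}$ and $b=\min(1,2^{1-\alpha})$. Constants $c,C$ depend only on $d$, $\alpha$ and any parameters that have been fixed. For $\alpha<2$ we use the classical bounds
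\begin{equation}\label{eq:BG}
f(x)\asymp g(x)\asymp(1+|x|)^{-d-\alpha},\qquad|\partial^kf(x)|\le C_k(1+|x|)^{-|k|}f(x).
\end{equation}
The first is due to \citet{BG60}. The second follows from it by iterating the identity $\partial_jf^{(d)}(x)=-2\pi x_jf^{(d+2)}(|x|)$ between the stable densities in dimensions $d$ and $d+2$ \citep[see][]{BJ07}.

Given $Z=z$, the densities of $\varepsilon$ and of $X$ are
\[
f_z(y)=\frac{f(y)f(y+z)}{g(z)},\qquad m_z=f_z*\pi .
\]
Thus
\begin{equation}\label{eq:cond}
\cR=\int\KL(m_z\|M)\,g(z)\,dz,\qquad f_z\le L_zf,\qquad L_z=\|f\|_\infty/g(z).
\end{equation}
The variable $\log L_Z$ has moments of all orders. For $N\ge1$, fix smooth radial cutoffs $0\le\chi_N\le1$, equal to $1$ on $|\xi|\le N$ and to $0$ on $|\xi|\ge N+1$, with derivatives bounded uniformly in $N$.

\begin{lemma}\label{lem:fourier}
Uniformly in $z$ and $\xi$, $|\hat f_z(\xi)|\le C(1+|\xi|)^Ce^{-b|\xi|^\alpha}$. If $\alpha<1$, then $|\hat f_z(\xi)|\le Ce^{-|\xi|^\alpha}$.
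\end{lemma}

\begin{proof}
If $\alpha=2$, then $f_z$ is the $\mathcal N_d(-z/2,I)$ density and $|\hat f_z(\xi)|=e^{-|\xi|^2/2}$. Since $|\hat f_z|\le1$, we may assume that $\alpha<2$ and $|\xi|\ge5$. Let $B(\xi)$ denote the asserted bound. Up to a constant factor,
\[
g(z)\hat f_z(\xi)=\int e^{i\eta\cdot z}\phi(\eta)\phi(\xi-\eta)\,d\eta .
\]
Let $s\le t$ be the two numbers $|\eta|$ and $|\xi-\eta|$, so that $s+t\ge|\xi|$. By concavity and convexity, respectively,
\begin{equation}\label{eq:split}
s^\alpha+t^\alpha\ge
\begin{cases}
|\xi|^\alpha+(2-2^\alpha)s^\alpha,&\alpha<1,\\
2^{1-\alpha}\max(|\xi|,\,2|\eta|-|\xi|)^\alpha,&\alpha\ge1 .
\end{cases}
\end{equation}
On $|\eta|\ge1$, each derivative of $\phi$ is bounded by $\phi$ times a polynomial in $|\eta|$. When $\alpha<1$ it is bounded by a constant times $\phi$.

Split the integral using $\chi_1(\eta)$, $\chi_1(\xi-\eta)$ and $1-\chi_1(\eta)-\chi_1(\xi-\eta)$. In the third piece the amplitude is smooth, and by \eqref{eq:split} its derivatives of order at most $d+2$ have $L^1$ norm at most $CB(\xi)$. This piece is therefore at most $CB(\xi)(1+|z|)^{-d-2}$.

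The function $\chi_1(\eta)\phi(\xi-\eta)$ satisfies the same derivative bounds, because $\phi(\eta)$ is bounded below on its support. So the first piece is the convolution of $f$ with a function bounded by $CB(\xi)(1+|z|)^{-d-2}$, and is at most $CB(\xi)(1+|z|)^{-d-\alpha}$. The second piece is symmetric to the first. Divide by $g(z)$ and use \eqref{eq:BG}.
\end{proof}

We now define the priors used in the examples. Fix a smooth $\zeta\ge0$ supported in the unit ball, with $\|\zeta\|_2=1$, and put $w_r(\theta)=r^{-d}\zeta(\theta/r)^2$. For $N\ge1$, let $\pi_{N,r}$ be the prior with density proportional to $(1+\cos N\theta_1)\,w_r(\theta)$.

\begin{lemma}\label{lem:osc}
With limits taken as $r\to\infty$ and constants independent of $N$:
\begin{itemize}
\item[\emph{(a)}] $\lim\cD(\pi_{N,r})\asymp N^\alpha e^{-2N^\alpha}$;
\item[\emph{(b)}] $\limsup\cR(\pi_{N,r})\le Ce^{-2N^\alpha}$ if $\alpha<1$;
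\item[\emph{(c)}] $\liminf\cR(\pi_{N,r})\ge c\,e^{-2bN^\alpha}$ if $\alpha>1$;
\item[\emph{(d)}] $\cR(w_r)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v(x)=1+\cos Nx_1$ and $\tau=e^{-N^\alpha}\le1/e$, so that $f*v=1+\tau\cos Nx_1$. We have $\int vw_r\to1$, and $\|w_r(\cdot-y)-w_r\|_1\to0$ for each $y$. Hence, for every density $k$,
\begin{equation}\label{eq:slow}
\|k*\pi_{N,r}-(k*v)\,w_r\|_1\to0 .
\end{equation}

(a) Let $h_r$ and $\mu_r$ correspond to $\pi_{N,r}$, and write $F(t)=\sqrt{1+\tau\cos t}=\sum_jc_je^{ijt}$. By \eqref{eq:slow}, $h_r-F(Nx_1)\sqrt{w_r}\to0$ in $L^2$. The Riemann--Lebesgue lemma gives
\[
\int h_r(x)h_r(x+y)\,dx\to\sum_j|c_j|^2e^{ijNy_1}.
\]
So $\mu_r$ converges weakly to the measure with mass $|c_j|^2$ at $(jN,0,\dots,0)$. By \eqref{eq:laph} and Jensen's inequality,
\[
\int|\xi|^4\,d\mu_r=\|\Delta h_r\|_2^2\le C\int\{(\Delta f/f)^2+|\nabla f/f|^4\}f\,dx<\infty ,
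\]
uniformly in $r$. Thus $\cD(\pi_{N,r})\to2N^\alpha\sum_j|j|^\alpha|c_j|^2$. The sum lies between the variance of $F$ and the mean of $(F')^2$ over a period. Both are of order $\tau^2$.

(b) Fix $z$. The function $(s,t)\mapsto(s-t)^2/t$ is Lipschitz on the cone $0\le s\le L_zt$. By \eqref{eq:cond}, this cone contains the values of $(m_z,M)$ and of $((f_z*v)w_r,(f*v)w_r)$. Bound KL divergence by $\chi^2$ divergence and use \eqref{eq:slow}. With $\xi=(N,0,\dots,0)$,
\[
\limsup_r\KL(m_z\|M)\le\sup_x\frac{(f_z*v-f*v)^2}{f*v}\le\frac{|\hat f_z(\xi)-\tau|^2}{1-\tau}.
\]
By Lemma~\ref{lem:fourier}, this is at most $C\tau^2$. Since $\KL(m_z\|M)\le\log L_z$, the reverse Fatou lemma applies in \eqref{eq:cond}.

(c) The statistic $\cos(N\bar X_1)$ has limiting mean $\frac12\tau^b$ under $P$ and $\frac12\tau^{1+b}$ under $Q$. Pinsker's inequality gives $\liminf\cR\ge\frac18\tau^{2b}(1-\tau)^2$.

(d) Repeat the argument for (b) with $v\equiv1$. The supremum is then zero, for every $\alpha$.
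\end{proof}

\section{Proof of Theorem~\ref{thm:env}}

\begin{lemma}\label{lem:gevrey}
If $\alpha<1$, there are $c,C>0$ such that $\int e^{c|\xi|^\alpha}\,d\mu\le C$ for every prior.
\end{lemma}

\begin{proof}
Let $G_s$ be the $\mathcal N_d(0,2sI)$ density. Then $f=\E G_S$, where $S>0$ has Laplace transform $e^{-\lambda^{\alpha/2}}$. Integrating this transform against $\lambda^{p-1}$ gives $\E S^{-p}=2\Gamma(2p/\alpha)/\{\alpha\Gamma(p)\}$.

Let $\partial$ denote differentiation in one coordinate, and let $k\ge1$. Cauchy's estimate on a circle of radius $\sqrt{ks}$ gives $|\partial^kG_s|\le C^k(k/s)^{k/2}G_{2s}$. By \eqref{eq:BG} and scaling, $\E G_{2S}\le Cf$. For $s<1$ we also have $G_{2s}\le Cs^{-d/2}f$. Splitting at $S=1$ and using Stirling's formula,
\[
|\partial^kf|\le C^kk^{k/2}\bigl(1+\E S^{-(k+d)/2}\bigr)f\le(Ck^{1/\alpha})^kf .
\]
The mixture $M$ satisfies the same bound.

Fix $x$ and $k$. Since $\alpha<1$, there is $\lambda=C'k^{1/\alpha-1}$ such that $|\partial^jM(x)|/\{j!\,M(x)\}\le\lambda^j$ for $1\le j\le k$. The Taylor polynomial of degree $k$ of $M/M(x)$ at $x$, in the chosen coordinate, is therefore within $\frac12$ of $1$ on the complex disc of radius $1/(3\lambda)$. Its square root is analytic and bounded by $2$ there, and has the same first $k$ derivatives at the center as $h/h(x)$. By Cauchy's estimate,
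\[
|\partial^kh(x)|\le2\,k!\,(3\lambda)^kh(x)\le(Ck^{1/\alpha})^kh(x).
\]
Plancherel's theorem gives $\int|\xi|^{2k}d\mu\le(Ck^{1/\alpha})^{2k}$. By Jensen's inequality, $\int|\xi|^{\alpha k}d\mu\le(Ck)^k$. Sum the exponential series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Let $\alpha<1$. For $0\le s\le K$ we have $s\le(1+K)(1-e^{-s})$. Split $\int2\psi\,d\mu$ at $2\psi=K$. Lemmas~\ref{lem:basic} and~\ref{lem:gevrey} give
\[
\cD\le(1+K)\cR+Ce^{-cK}.
\]
If $\cD\ge\delta$, choose $K$ with $Ce^{-cK}=\delta/2$. This gives $\cR\ge c\,\delta/\log(1/\delta)$.

For the matching example, choose a large $N$ with $c_0N^\alpha e^{-2N^\alpha}=2\delta$, where $c_0$ is the lower constant in Lemma~\ref{lem:osc}(a). Then $N^\alpha\asymp\log(1/\delta)$. For large $r$, Lemma~\ref{lem:osc}(a) and (b) give $\cD(\pi_{N,r})\ge\delta$ and $\cR(\pi_{N,r})\le C\delta/\log(1/\delta)$.

Now let $\alpha\ge1$. Theorem~\ref{thm:lower} gives $\cR_-(\delta)\ge c\,\delta$. For the converse, let $\pi_0$ be the point mass at the origin, so that $0<\cD(\pi_0)<\infty$. Put $s=2\delta/\cD(\pi_0)$ and $\pi_r=s\pi_0+(1-s)w_r$. As $r\to\infty$, $\sqrt{M^{\pi_r}}$ converges to $\sqrt{sf}$ uniformly, and hence weakly in $L^2$. By lower semicontinuity, $\liminf\cD(\pi_r)\ge2\delta$. Both $P$ and $Q$ are linear in the prior, so $\cR$ is convex. By Lemma~\ref{lem:osc}(d), $\limsup\cR(\pi_r)\le sR_U=C\delta$.
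\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Lower bounds for $\cR_+$}

For $\alpha>1$, choose a large $N$ with $C_0N^\alpha e^{-2N^\alpha}=\delta/2$, where $C_0$ is the upper constant in Lemma~\ref{lem:osc}(a). For large $r$, parts (a) and (c) of that lemma give $\cD(\pi_{N,r})\le\delta$ and $\cR(\pi_{N,r})\ge c\{\delta/\log(1/\delta)\}^b$.

For $\alpha\le1$, use the prior $w_r$. By Lemma~\ref{lem:flow}(a) and scaling, $\cD(w_r)\le r^{-\alpha}\cE(\zeta,\zeta)$. Choose $r$ so that the right side equals $\delta$, and let $B=\{(x,z):|x|>3r,\ |x+z|\le2r\}$. Since $|\theta|\le r$,
\[
P(B)\ge\Pr(|\varepsilon|>4r)\Pr(|\varepsilon'|\le r)\ge c\,\delta,\qquad
Q(B)\le\Pr(|\varepsilon|>2r)\Pr(|Z|>r)\le C\delta^2 .
\]
Hence $\cR\ge P(B)[\log\{P(B)/Q(B)\}-1]\ge c\,\delta\log(1/\delta)$ for small $\delta$.

\subsection{Approximate deconvolution}

Put $\beta=\alpha$ if $\alpha<2$ and $\beta=3$ if $\alpha=2$. Let $\omega$ be the density proportional to $(1+|y|)^{-d-\beta}$. Define
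\[
\begin{array}{lll}
\omega_z(y)=\tfrac12\{\omega(y)+\omega(y+z)\},&\rho_z(y)=1+\min(|y|,|y+z|),&\text{if }\alpha<2,\\[3pt]
\omega_z(y)=\omega(y+z/2),&\rho_z(y)=1+|y+z/2|,&\text{if }\alpha=2 .
\end{array}
\]
Uniformly in $z$, and for every integer $J\ge1$,
\begin{equation}\label{eq:weights}
\omega_z*\omega\asymp\omega_z*f\asymp\omega_z\asymp\rho_z^{-d-\beta},\qquad f_z\le C\omega_z,\qquad|\Delta^Jf_z|\le C_J\,\rho_z^{-d-2J}.
\end{equation}
The convolution bounds are elementary for power weights. For $\alpha<2$, the bounds on $f_z$ follow from \eqref{eq:BG}, Leibniz's rule and $\max(|y|,|y+z|)\ge|z|/2$. For $\alpha=2$ they hold because $f_z$ is the $\mathcal N_d(-z/2,I)$ density.

\begin{lemma}\label{lem:deconv}
Fix $\eta\in(0,b)$. For all $N\ge1$ and all $z$ there is a decomposition $f_z=s_z*f+t_z$ with
\[
|s_z|\le C_\eta\,e^{(1-b+\eta)N^\alpha}\omega_z,\qquad|t_z|\le C_\eta\,e^{-(b-\eta)N^\alpha}\omega_z .
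\]
\end{lemma}

\begin{proof}
Define $s_z=s_z^0+s_z^1$ and $t_z$ by
\[
\hat s^0_z=\hat f_z\,\chi_1/\phi,\qquad\hat s^1_z=\hat f_z\,(\chi_N-\chi_1)/\phi,\qquad\hat t_z=\hat f_z\,(1-\chi_N).
\]
For the low frequencies, write
\[
\chi_1/\phi=\chi_1\sum_{j<J}(1-\phi)^j+\chi_1(1-\phi)^J/\phi .
\]
The first term is a finite linear combination of the functions $\chi_1\phi^j$. Each is the transform of a Schwartz function convolved $j$ times with $f$. For large $J$, the second term is compactly supported and of class $C^{d+3}$. The inverse transform of $\chi_1/\phi$ is therefore bounded by $C\omega$, and \eqref{eq:weights} gives $|s_z^0|\le C\omega_z$.

For the other two pieces, Lemma~\ref{lem:fourier} and Fourier inversion give
\begin{equation}\label{eq:sup}
|s^1_z|\le C_\eta\,e^{(1-b+\eta/2)N^\alpha},\qquad|t_z|\le C_\eta\,e^{-(b-\eta/2)N^\alpha}.
\end{equation}
Let $2J>d$. The functions $s_z^1$ and $t_z$ are the convolutions of $(-\Delta)^Jf_z$ with the kernels whose transforms are $(\chi_N-\chi_1)\phi^{-1}|\xi|^{-2J}$ and $(1-\chi_N)|\xi|^{-2J}$. These transforms are smooth. Their derivatives of any fixed order have $L^1$ norms at most $Ce^{2N^\alpha}$ and $C$, respectively. So the kernels decay faster than any power, with these prefactors. Since $\rho_z(y)\le\rho_z(y-y')(1+|y'|)$, the last bound in \eqref{eq:weights} gives
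\begin{equation}\label{eq:decay}
|s^1_z|\le C_J\,e^{2N^\alpha}\rho_z^{-d-2J},\qquad|t_z|\le C_J\,\rho_z^{-d-2J}.
\end{equation}
Choose $J$ so that $\vartheta=(d+\beta)/(d+2J)\le\eta/4$. Take the geometric mean of \eqref{eq:sup} and \eqref{eq:decay} with weights $1-\vartheta$ and $\vartheta$.
\end{proof}

\subsection{The upper bound}

Since $\cR\le R_U$, we may assume that $\cD\le e^{-2}$. Fix $\eta\in(0,b)$, and choose $N\ge1$ with $e^{-2N^\alpha}=\cD$.

\medskip
\noindent\emph{1. Further smoothing changes $M$ little.}
For any density $k$, convexity gives
\[
d_H(k*M,M)^2\le\int k(y)\,\|h(\cdot-y)-h\|_2^2\,dy=2\int(1-\operatorname{Re}\hat k)\,d\mu .
\]
The $g$-average of $f_z$ is $f$. The $g$-average of $\omega_z$ is at most $C\omega$, and $1-\hat\omega(\xi)\le C|\xi|^\alpha$. Hence
\begin{equation}\label{eq:smooth}
d_H(f*M,M)^2\le\cD,\qquad\int\bigl\{d_H(f_z*M,M)^2+d_H(\omega_z*M,M)^2\bigr\}g(z)\,dz\le C\cD .
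\end{equation}

\medskip
\noindent\emph{2. Comparison of $m_z$ with $f_z*M$.}
Put $W=M-f*M$. By Lemma~\ref{lem:deconv},
\[
m_z-f_z*M=s_z*W+t_z*\pi-t_z*M .
\]
By \eqref{eq:weights}, both $\omega_z*\pi$ and $\omega_z*f*M$ are at most $C\,\omega_z*M$. The Cauchy--Schwarz inequality and \eqref{eq:smooth} give
\[
(\omega_z*|W|)^2\le C\,(\omega_z*M)\Bigl(\omega_z*\frac{W^2}{M+f*M}\Bigr),\qquad\int\frac{W^2}{M+f*M}\,dx\le2\cD .
\]
Consequently, uniformly in $z$,
\begin{equation}\label{eq:chi}
\int\frac{(m_z-f_z*M)^2}{\omega_z*M}\,dx\le C\bigl\{e^{2(1-b+\eta)N^\alpha}\cD+e^{-2(b-\eta)N^\alpha}\bigr\}=2C\,\cD^{\,b-\eta}.
\end{equation}
For $u,v\ge0$ and $r>0$,
\[
(\sqrt u-\sqrt v)^2\le2(u-v)^2/r+3(\sqrt r-\sqrt v)^2 .
\]
Indeed, if $v\ge r/2$ the first term suffices. Otherwise the left side is at most $|u-v|\le(u-v)^2/r+r/4$, and $r/4\le3(\sqrt r-\sqrt v)^2$. Apply this with $u=m_z$, $v=f_z*M$ and $r=\omega_z*M$. By \eqref{eq:smooth}, \eqref{eq:chi} and the triangle inequality,
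\[
\int d_H(m_z,M)^2g(z)\,dz\le C\,\cD^{\,b-\eta}.
\]

\medskip
\noindent\emph{3. From Hellinger distance to KL divergence.}
For $L\ge1$ and $0\le t\le L$, we have $t\log t-t+1\le C(1+\log L)(\sqrt t-1)^2$. So \eqref{eq:cond} gives
\[
\cR\le C\int(1+\log L_z)\,d_H(m_z,M)^2g(z)\,dz .
\]
Since $d_H^2\le2$ and $\log L_Z$ has moments of all orders, H\"older's inequality gives $\cR\le C_\eta\cD^{(b-\eta)(1-\eta)}$. Choose $\eta$ so that this exponent is at least $\gamma$. \qed

\section{Proof of Corollary~\ref{cor:hardy}}

We use the standard separation and compactness argument. Put
\[
\ell(\theta,q)=R_{\KL}(\theta,q)-R_U+c_{\alpha,d}\,\E_\theta V(X),
\]
where $\E_\theta V(X)\le\cE(\sqrt f,\sqrt f)<\infty$. Since $\int VM^\pi\,dx\le\cD(\pi)$, Theorem~\ref{thm:lower} gives $\int\ell(\theta,\hat p^\pi)\,\pi(d\theta)\le0$ for every prior.

Let $F\subset\R^d$ be finite and let $\eta>0$. We claim that some $q$ has $\ell(\theta,q)<\eta$ on $F$. Otherwise, the convex set of vectors in $\R^F$ that dominate some $\ell(\cdot,q)$ can be separated from $(-\infty,\eta)^F$. This gives a prior $\pi$ on $F$ with $\int\ell(\theta,q)\,\pi(d\theta)\ge\eta$ for all $q$ of finite risk on $F$. Taking $q=(1-t)\hat p^\pi+t\hat p^{\pi_U}$ and letting $t\downarrow0$ gives a contradiction.

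Let $\mathcal S$ be the set of functions $s(x,y)\ge0$ with $\int s(x,y)^2dy\le1$ for almost every $x$. It is convex, closed and bounded in $L^2(f(x)\,dx\,dy)$, hence weakly compact. With $T=s(X,Y)/\sqrt{f(Y-\theta)}$,
\[
R_{\KL}(\theta,s^2)=2\,\E_\theta(T-1-\log T)+2-2\,\E_\theta T .
\]
This is convex in $s$. The first expectation is norm lower semicontinuous by Fatou's lemma. The second is norm continuous on $\mathcal S$ by bounded convergence, since $\E_\theta(T\mid X)\le1$. The risk is therefore weakly lower semicontinuous.

The sets $\{s\in\mathcal S:\ell(\theta,s^2)\le\eta\}$, for $\theta\in\R^d$ and $\eta>0$, are thus weakly closed. By the claim they have the finite intersection property, so they have a common point $s$. Adding mass to make $s(x,\cdot)^2$ a probability density does not increase the risk. This proves the first assertion.

For the second, the inequality of \citet{Herbst77} states that, for $0<\alpha<d$,
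\[
\|(-\Delta)^{\alpha/4}u\|_2^2\ \ge\ 2^\alpha\,\frac{\Gamma(\frac{d+\alpha}4)^2}{\Gamma(\frac{d-\alpha}4)^2}\int\frac{u(x)^2}{|x|^\alpha}\,dx .
\]
The left side is $\frac12\cE(u,u)$, which gives the required $V$. \qed

\end{document}
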